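# Sharp Topological Limits of Byzantine-Resilient Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which networks allow cooperative agents to learn exact optimal value functions when an attacker controls $F\ge1$ edges in every round. Agents know $F$, are not told who their neighbors are, and cannot authenticate sender indices. Lee and Panagou showed that $(6F+1,0)$-redundancy suffices, using a two-round filter that does not need the network size. We determine how far this condition can be relaxed. First, a deterministic two-round filter with correct, symmetric and connected output exists for all $(r,r')$-redundant graphs if and only if $r-r'\ge5F+1$. Second, for arbitrary algorithms that are not given the network size, the exact thresholds are $(3F,0)$-redundancy and edge connectivity $3F+1$. The classical connectivity $2F+1$ is thus insufficient, even if the size is known to be one of two consecutive numbers. For mean costs in $[0,1]$, we also find the optimal asymptotic error on every family of $(2F+1)$-edge-connected graphs. Finally, at connectivity $3F+1$ we give a deterministic algorithm that identifies all agents of a time-varying network and halts in time polynomial in the total length of their indices.

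## I. Introduction

In distributed multi-agent reinforcement learning, agents with private costs communicate over a network to minimize their average cost. QD-learning [1] solves this problem when all messages are reliable. With Byzantine agents, resilient variants reach only a neighborhood of the optimum [2], and exact evaluation is impossible in general [3].

Lee and Panagou [4] recovered exact convergence when the attacker controls $F$ edges per round instead. Their FRQD-learning algorithm validates values through two-hop relays and requires a $(6F+1,0)$-redundant graph. Their later actor-critic method [5] runs on $(2F+1,0)$-redundant graphs, but against a weaker attacker, who corrupts at most $F$ one-way transmissions per step. No necessary condition is given in [4].

A natural guess for the true limit is edge connectivity $2F+1$, the classical threshold for reliable communication over Byzantine links [6], [7]. It is attained by bandwidth-limited algorithms against static attackers [8] and, given the topology or a trusted preprocessing phase, against mobile ones [9]. In [8], [9], however, nodes know their neighbors. An agent in the model of [4] learns that another agent exists only from messages, and an average depends on who exists.

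Unknown membership has mainly been studied for faulty nodes, which can invent identities [10]. Topology discovery then has the usual threshold of node connectivity $2F+1$ [11]. Agreement loses no resilience when the number of participants is unknown, provided direct senders are authenticated [12]. Approximate counting is possible on expanders and can fail without expansion [13].

In this work, we show that under the attack of [4], an unknown size costs exactly $F$ additional units of edge connectivity. The smallest example has $F=1$. One network is the complete graph on $\{1,2,3,4\}$, where the attacker occupies edge $\{1,2\}$ and plays a fictitious agent $5$. The other lacks edge $\{1,2\}$ and has a real agent $5$ adjacent to $1,2,3$, and the attacker silences edge $\{3,5\}$. Both graphs are 3-edge-connected, yet agents $1,\dots,4$ never learn whether the cost of agent $5$ should count.

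*Contributions:*

- For deterministic two-round symmetric filters, the architecture of [4], we prove that the exact condition is $r-r'\ge5F+1$. The lower bound allows unlimited messages and a known size (Theorem 1).
- For arbitrary algorithms and mean costs in $[0,1]$, we determine the optimal asymptotic error on every family of $(2F+1)$-edge-connected graphs (Theorem 2). For unknown size, this yields the sharp thresholds $3F+1$ and $(3F,0)$ (Theorem 3).
- At connectivity $3F+1$, we show that the agents can determine the exact membership and halt in time polynomial in the total length of their indices (Theorem 4).

## II. Problem Statement

Let $[N]=\{1,\dots,N\}$. The agents form a finite set $\mathcal V$ of positive integers, their *indices*, with $n=|\mathcal V|\ge2$. They communicate in synchronous rounds, a fixed number per time step, over simple undirected graphs on $\mathcal V$ that may change between rounds.

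In each round, an agent broadcasts one message and receives the multiset of messages delivered by its edges. It knows its own index, the round number and $F\ge1$, but not its neighbors. As in [4], a sender's index is merely part of its message.

**Definition 1** ($F$-total Byzantine edge attack [4]). In each round, an omniscient attacker selects at most $F$ edges. In each direction of a selected edge, it may replace or drop the message. All agents follow the protocol.

Let $\mathcal N_i$ be the neighbor set of $i$, and let $\mathcal B_i=\mathcal N_i\cup\{i\}$. For $i\ne k$, the number $\kappa(i,k)=|\mathcal B_i\cap\mathcal N_k|$ counts the $i$–$k$ paths of length at most two. These paths are edge-disjoint.

**Definition 2** ($(r,r')$-redundancy [4]). Let $r>r'\ge0$. The *$r$-2-hop graph* joins the pairs with $\kappa\ge r$. A graph is *$(r,r')$-redundant* if its $r$-2-hop graph is connected and all remaining pairs have $\kappa\le r'$.

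An $(r,r')$-redundant graph is $r$-edge-connected, since every cut separates a pair with $\kappa\ge r$.

The environment is a finite Markov decision process with transition kernel $p$ and discount factor $\gamma\in(0,1)$.

**Assumption 1.** All agents observe a common state-action trajectory $(x_t,u_t)$, which they do not control. Almost surely, it visits every pair infinitely often. Given the past, the next state has law $p(\cdot\mid x_t,u_t)$, and the private cost of agent $i$ has mean $c^i(x_t,u_t)$ and uniformly bounded variance.

By the martingale strong law, the empirical kernel and each agent's empirical cost table then converge almost surely to $p$ and $c^i$. Let $Q(p,c)$ solve the Bellman equation
$$Q_{x,u}=c(x,u)+\gamma\sum_{x'}p(x'\mid x,u)\min_{u'}Q_{x',u'}.$$
By contraction, $Q$ is continuous in $(p,c)$, and
$$\|Q(p,c)-Q(p,c')\|_\infty\le\frac{\|c-c'\|_\infty}{1-\gamma}.\tag{1}$$
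The target is $Q^*=Q\big(p,\frac1n\sum_{i\in\mathcal V}c^i\big)$.

We describe the agents' prior knowledge by a family $\mathfrak G$ of graphs whose vertex sets may differ. An algorithm may depend on $\mathfrak G$ and may be randomized. It must handle every attack and every sequence of graphs from $\mathfrak G$ with a common vertex set.

An algorithm *learns exactly* if every agent's estimate $Q^i(t)$ converges almost surely to $Q^*$ in every environment satisfying Assumption 1. It has *error* $\varepsilon$ if every agent satisfies $\limsup_t\|Q^i(t)-Q^*\|_\infty\le\varepsilon$ almost surely whenever, in addition, all mean costs lie in $[0,1]$.

**Problem 1.** Find the least redundancy and edge connectivity that permit exact learning, and the optimal error when it fails.

**Remark 1.** QD-learning never uses $n$. FRQD-learning uses it only as the range of a loop. That loop can equally run over the indices received, because the count in [4, Lem. 2] also applies to nonexistent indices. The method of [4] is therefore subject to our lower bounds for unknown size.

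## III. Optimal Two-Round Filtering

We begin with the architecture of [4]. In a *two-round filter*, each agent $i$ holds a real value $Q^i$, communicates deterministically for two rounds over one graph, and then *accepts* some pairs $(q,k)$ with $k\ne i$.

**Definition 3** (Exact filter). A filter is *exact* on a family of graphs if, for every graph in it, all values and every attack:

1. every accepted pair equals $(Q^k,k)$ for some $k\in\mathcal V$;
2. the relation "$i$ accepts $k$" is symmetric and forms a connected graph.

**Algorithm 1** (Two-round filter at agent $i$)

1. Broadcast $(Q^i,i)$. Let $K_i$ be the set of received messages that are value-index pairs, keeping pairs whose indices conflict.
2. Broadcast $K_i$.
3. Accept $(q,k)$, $k\ne i$, if it lies in at least $r-2F$ of the following: $K_i$ and the received sets.

**Theorem 1.** *If $r-r'\ge5F+1$, Algorithm 1 is exact on all $(r,r')$-redundant graphs, and its acceptance graph is the $r$-2-hop graph. If $r-r'\le5F$ and $n\ge3r+2$, no two-round filter is exact on the $(r,r')$-redundant graphs with vertex set $[n]$.*

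*Proof.* Part 1 proves sufficiency. Parts 2 and 3 prove necessity, using a chain of indistinguishable executions in the manner of [14].

**Part 1.** Each $j\in\mathcal B_i\cap\mathcal N_k$ gives $i$ a copy of $(Q^k,k)$, unless $\{k,j\}$ is attacked in round 1 or $\{j,i\}$ in round 2. So $i$ counts at least $\kappa(i,k)-2F$ copies.

The attacker can insert a given pair into at most $2F$ sets in round 1, and alter at most $F$ of the sets reaching $i$ in round 2. Hence a false pair, or a true pair with $\kappa(i,k)\le r'$, has at most $r'+3F<r-2F$ copies.

**Part 2.** Now let $r-r'\le5F$, suppose an exact filter exists, and set all values to $0$. On the unattacked complete graph, some agents $i$ and $k$ accept each other. Call an execution *linked* if these two accept each other. By symmetry, either agent's view determines whether an execution is linked.

*On a fixed graph of the family, being linked does not depend on the attack.* Changing one round-2 delivery preserves the view of $i$ or of $k$. So round-2 corruptions can be undone one at a time, and they are irrelevant.

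Next, take two executions without round-2 attacks that differ in one round-1 delivery, made to agent $w$. Only $w$ can broadcast differently in round 2. Choose $v\in\{i,k\}\setminus\{w\}$. In one execution, attack $\{w,v\}$ in round 2, if this edge exists, so that $v$ has the same view in both. Thus round-1 corruptions can also be undone one at a time.

We may therefore speak of linked graphs. *If $\mathcal G$ and $\mathcal G-e$ both belong to the family, then both or neither are linked*, since silencing $e$ in $\mathcal G$ reproduces $\mathcal G-e$.

**Part 3.** Partition the other $n-2$ agents into $A_i,A_k,Y,Z$, with $|A_i|,|A_k|\ge r$, $|Y|=r'$ and $|Z|=r-r'$. Let $M$ be a matching inside $Z$, with $F$ edges if $|Z|>3F$ and none otherwise. Split the at most $3F$ unmatched vertices of $Z$ into sets $Z_1,Z_2,Z_3$ of size at most $F$. Define three graphs:

- $\mathcal G_0$ is the clique on $A_i\cup A_k\cup Y\cup Z$ minus $M$, with $i$ joined to $A_i\cup Y\cup Z$ and $k$ joined to $A_k$.
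- $\mathcal G_1$ is $\mathcal G_0$ with $k$ also joined to $Y\cup Z$.
- $\mathcal G_2$ is $\mathcal G_0$ with $M$ restored and $k$ also joined to $Y$.

In every supergraph of $\mathcal G_0$, the sets $A_i$ and $A_k$ give $\kappa\ge r$ for all pairs other than $\{i,k\}$. Such a graph is thus in the family whenever $\kappa(i,k)\ge r$ or $\kappa(i,k)\le r'$.

All graphs between $\mathcal G_1$ and the complete graph have $\kappa(i,k)\ge r$, so $\mathcal G_1$ is linked. In $\mathcal G_0$, agents $i$ and $k$ are at distance three. The unattacked view of $i$ does not depend on $Q^k$, so condition 1 forces $\mathcal G_0$ to be unlinked. All graphs between $\mathcal G_0$ and $\mathcal G_2$ have $\kappa(i,k)\le r'$, so $\mathcal G_2$ is unlinked.

We now make these two graphs look alike to $i$. In round 1 on $\mathcal G_1$, silence the edges between $k$ and $Z_1$. In round 1 on $\mathcal G_2$, replace both messages on every edge of $M$ by the message of $k$. Then $i$ and all its neighbors outside $Z_2\cup Z_3$ have the same view in both executions.

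In round 2 on $\mathcal G_1$, attack the edges from $Z_2$ to $i$ and deliver what those agents send on $\mathcal G_2$. In round 2 on $\mathcal G_2$, do the reverse for $Z_3$. Agent $i$ has the same view in a linked and an unlinked execution, a contradiction. ∎

**Remark 2.** The proof of [4, Thm. 1] uses its filter only to obtain true values along the connected, undirected 2-hop graph. It applies unchanged to Algorithm 1, so $6F+1$ can be replaced by $5F+1$ with the same two rounds. The saving comes from removing the first filtering step of [4], in which a forged index makes a relay discard a true value.

## IV. Learning in Networks of Unknown Size

We now allow arbitrary algorithms. We first give a communication routine and then identify what remains ambiguous once communication is reliable.

### A. Transmitting One Bit

The routine uses sign updates, as in total-variation consensus [15], and is related to load balancing under cut conditions [16]. Each agent carries a *tag*. All tags are equal until Section VI.

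**Algorithm 2** (Bit$(N)$, with $N\ge3F$ and $H=5N^4$)

1. A sender fixes its height at $h=H$ for bit 1 and at $h=-H$ for bit 0. Other agents start at $h=0$.
2. For $10N^5$ rounds, every agent broadcasts its tag and height. A message is read as height $y$ if it carries the receiver's tag and an integer $y\in[-H,H]$. Any other message is read as $y=H$. Each non-sender adds $\sum_y\operatorname{sgn}(y-h)$ to $h$ and clips the result to $[-H,H]$.
3. Every agent returns 1 if $h>0$, and 0 otherwise.

**Lemma 1.** *Let every graph be $(2F+1)$-edge-connected. Let $W\subsetneq\mathcal V$ consist of at most $N$ non-senders with a common tag. If members of $W$ read every unaltered message from $\mathcal V\setminus W$ as $H$, they all return 1. If they read every such message as $-H$, they all return 0.*

*Proof.* We treat readings on attacked edges as arbitrary, so the cases are symmetric and we prove the first. Put $e_v=H-h_v$ on $W$ and $e_v=0$ elsewhere. Let $\mu=\max_v e_v$ and $\Phi=\sum_v e_v^2$.

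Fix a round. Start from the edges meeting $W$. If some $v\in W$ has more than $2F+1$ unattacked edges to $\mathcal V\setminus W$, keep only $2F+1$ of those. Call the resulting set $E'$. Every nonempty subset of $W$ is still left by at least $2F+1$ edges of $E'$. Summing over the level sets $\{v:e_v\ge s\}$, $s=1,\dots,\mu$, gives
$$\sum_{\{v,w\}\in E'}|e_v-e_w|\ge(2F+1)\mu.$$

For $v\in W$, let $g_v$ be the sum of the signs that $v$ obtains over $E'$. Then $|g_v|\le(N-1)+(2F+1)+F\le2N$. The omitted edges contribute nonnegative signs, so the new value of $e_v$ is at most $\max(e_v-g_v,0)$.

An unattacked edge $\{v,w\}\in E'$ contributes exactly $|e_v-e_w|$ to $\sum_{v\in W}e_vg_v$. An attacked one contributes at least $-e_v-e_w\ge|e_v-e_w|-2\mu$. Hence $\sum_{v\in W} e_vg_v\ge\mu$, and the new potential satisfies
$$\Phi^+\le\Phi-2\mu+4N^3.$$

If $\mu\ge4N^3$, then $\Phi^+\le\Phi-\sqrt{\Phi/N}$, so $\sqrt{\Phi^+}\le\sqrt\Phi-1/(2\sqrt N)$. Otherwise $\Phi^+\le N\mu^2+4N^3\le20N^7$. By induction, after $t$ rounds,
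$$\sqrt\Phi\le\max\Big\{H\sqrt N-\frac{t}{2\sqrt N},\ \sqrt{20N^7}\Big\}.$$
At $t=10N^5$ the right side is below $H$, so all heights in $W$ are positive. ∎

In particular, if $n\le N$ and all tags agree, a single sender's bit reaches everyone. If the scheduled sender does not exist, there is no guarantee.

### B. Confusable Graphs

Consider one round in which every agent broadcasts its index. A family $(R_j)_{j\in\mathcal V}$ of sets of positive integers is a *feasible pattern* for $\mathcal G$ if, under some attack, each agent $j$ receives every element of $R_j$ once and nothing else.

**Definition 4** (Confusable graphs). Let $\mathcal G$ and $\mathcal G'$ have vertex sets $\mathcal V\subsetneq\mathcal V'$. We write $\mathcal G\prec\mathcal G'$ if there are sets $R_j\subseteq\mathcal V'$ such that $(R_j)_{j\in\mathcal V'}$ is feasible for $\mathcal G'$ and $(R_j)_{j\in\mathcal V}$ is feasible for $\mathcal G$. Define
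$$\rho(\mathfrak G)=\sup\Big\{1-\frac{|\mathcal V|}{|\mathcal V'|}:\ \mathcal G,\mathcal G'\in\mathfrak G,\ \mathcal G\prec\mathcal G'\Big\},$$
with $\rho(\mathfrak G)=0$ if there is no such pair.

**Lemma 2.** *Let $\mathcal G,\mathcal G'$ be $(2F+1)$-edge-connected, with vertex sets $\mathcal V\ne\mathcal V'$ and $U=\mathcal V\cap\mathcal V'\ne\emptyset$. If they have feasible patterns that agree on $U$, then $\mathcal G\prec\mathcal G'$ or $\mathcal G'\prec\mathcal G$.*

*Proof.* Put
$$a=\sum_{j\in U}|R_j\cap(\mathcal V\setminus U)|,\qquad a'=\sum_{j\in U}|R_j\cap(\mathcal V'\setminus U)|.$$
Suppose $U\ne\mathcal V$, and let $f$ attacked edges of $\mathcal G$ join $U$ to $\mathcal V\setminus U$. The unattacked edges of this cut give $a\ge2F+1-f$.

In $\mathcal G$, indices from $\mathcal V'\setminus U$ arrive only on attacked edges. A cut edge delivers at most one message into $U$, and any other edge at most two. Hence $a'\le f+2(F-f)<a$.

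Symmetrically, $U\ne\mathcal V'$ implies $a<a'$. So one vertex set contains the other. Indices outside the larger set arrive only on attacked edges, and can be dropped in both graphs. ∎

**Lemma 3.** *If $\mathcal G\prec\mathcal G'$, then at most $3F$ edges of $\mathcal G'$ join $\mathcal V$ to $P=\mathcal V'\setminus\mathcal V$. Moreover, $\mathcal G'$ is not $(3F,0)$-redundant.*

*Proof.* Let $C$ be this cut. Feasibility for $\mathcal G'$ and for $\mathcal G$ gives, respectively,
$$|C|-F\le\sum_{j\in\mathcal V}|R_j\cap P|\le2F.\tag{2}$$
This proves the first claim.

Suppose $\mathcal G'$ is $(3F,0)$-redundant. Then $|C|=3F$ and both inequalities in (2) are tight. So in $\mathcal G'$, all attacked edges lie in $C$, and every index of $P$ heard in $\mathcal V$ arrives on an unattacked edge of $C$. In $\mathcal G$, exactly $F$ edges are attacked, and each delivers an index of $P$ in both directions.

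Take one such edge $\{v,w\}$ of $\mathcal G$. Then $w\notin R_v$, so $\{v,w\}$ is not an edge of $\mathcal G'$. Also, $C$ contains edges $\{v,y\}$ and $\{w,z\}$ with $y,z\in P$.

In $\mathcal G'$ we have $\kappa(v,y)\ge1$, and hence $\kappa(v,y)\ge3F$. These edge-disjoint $v$–$y$ paths use every edge of $C$, so one passes through $w$. Having length at most two, it is $v,w,y$. This requires the missing edge $\{v,w\}$, a contradiction. ∎

### C. The Optimal Learning Error

**Theorem 2.** *Let Assumption 1 hold, and let $\mathfrak G$ be a nonempty family of $(2F+1)$-edge-connected graphs. With unrestricted local computation, the smallest achievable error on $\mathfrak G$ is*
$$\varepsilon^*(\mathfrak G)=\frac{\rho(\mathfrak G)}{2(1-\gamma)}.$$
*Exact learning is possible if and only if $\rho(\mathfrak G)=0$. The upper bounds are attained by deterministic algorithms. The lower bounds hold even for a static graph and a static set of attacked edges.*

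*Proof.* **Part 1 (lower bound).** Let $\mathcal G\prec\mathcal G'$ with pattern $(R_j)$. Consider the process in which the agents of $\mathcal V'$ run the algorithm and, in every round, $j$ receives the current messages of the agents in $R_j$.

On $\mathcal G'$, the attacker realizes this process by repeating the attack of Definition 4, delivering the current message of $k$ wherever it delivered the index $k$. On $\mathcal G$, it does the same while simulating the agents of $\mathcal V'\setminus\mathcal V$. The outputs of the agents in $\mathcal V$ have the same law in both cases.

Take one state and one action, with cost $0$ on $\mathcal V$ and cost $1$ on $\mathcal V'\setminus\mathcal V$. The two targets are $0$ and $(1-|\mathcal V|/|\mathcal V'|)/(1-\gamma)$. The error is at least half their difference.

**Part 2 (algorithm).** In the first round, every agent $k$ broadcasts its index and stores the set $R_k$ of indices received. The agents then run epochs $N=3F,3F+1,\dots$. In epoch $N$, each $k\in[N]$ has a slot in which agent $k$, if it exists, uses Bit$(N)$ to send:

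- the indicator vector of $R_k\cap[N]$;
- its empirical cost table, projected onto $[0,1]$ and rounded to $N$ binary places.

From each slot, agent $i$ decodes a set $\hat R_k\subseteq[N]$ and a table $\hat c^k$ with entries in $[0,1]$. It calls $S\subseteq[N]$ *plausible* if $i\in S$ and $(\hat R_k)_{k\in S}$ is feasible for some graph in $\mathfrak G$ with vertex set $S$.

Let $\hat c_S$ be the average of $\hat c^k$ over $S$, and let $\hat p$ be the empirical kernel. In each coordinate, agent $i$ outputs the midpoint of the smallest and largest values of $Q(\hat p,\hat c_S)$ over plausible $S$, or $0$ if there is no such set. It keeps this output until the next epoch ends.

**Part 3 (analysis).** Let $N\ge\max\mathcal V$. By Lemma 1, the slots of real agents are decoded correctly. The set $\mathcal V$ is plausible, because in the first round the attacker could have dropped its duplicate, malformed and out-of-range deliveries.

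By Lemma 2, any two distinct plausible sets are nested, say $S\subsetneq S'$, and carry confusable graphs. Therefore
$$\|\hat c_{S'}-\hat c_S\|_\infty=\Big(1-\frac{|S|}{|S'|}\Big)\|\hat c_{S'\setminus S}-\hat c_S\|_\infty\le\rho(\mathfrak G).$$
By (1), the output is within $\rho(\mathfrak G)/(2(1-\gamma))$ of $Q(\hat p,\hat c_{\mathcal V})$, which converges almost surely to $Q^*$.

If $\rho(\mathfrak G)=0$, then $\mathcal V$ is the only plausible set. Projecting onto $[-N,N]$ instead of $[0,1]$ then gives exact learning for arbitrary mean costs. ∎

**Remark 3.** A confusable pair also prevents learning the optimal policy. Use one state and two actions, with costs $(0,1/(2|\mathcal V|))$ on $\mathcal V$ and $(1,0)$ elsewhere. The unique optimal action differs between the two networks. In one of them, a given agent of $\mathcal V$ fails to settle on it with probability at least $1/2$.

## V. Construction of Confusable Network Graphs

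We now show that Lemma 3 cannot be improved.

**Proposition 1.** *Let $2F+1\le\lambda\le3F$ and $m>\lambda$, and let $s=1$ or $s\ge\lambda$. There are $\lambda$-edge-connected graphs $\mathcal G\prec\mathcal G'$ on $[m]$ and $[m+s]$. For $\lambda=3F$ and $s=1$, all pairs in both graphs have $\kappa\ge3F-1$.*

*Proof.* Let $\mathcal G$ be complete on $[m]$. Choose $W\subseteq[m]$ with $|W|=\lambda$, and a matching $M$ of $F$ edges inside $W$. To form $\mathcal G'$, delete $M$, add a clique $P$ on $s$ new vertices, and join each $w\in W$ to one vertex $y_w\in P$. If $s\ge\lambda$, take the $y_w$ distinct.

*Confusability.* In $\mathcal G'$, silence the $\lambda-2F\le F$ edges $\{w,y_w\}$ with $w$ unmatched. In $\mathcal G$, attack each $\{v,w\}\in M$, delivering $y_v$ to $v$ and $y_w$ to $w$. The two patterns agree on $[m]$.

*Connectivity.* Each $\{v,w\}\in M$ is replaced in $\mathcal G'$ by a path through $y_v$ and $y_w$, and these paths are edge-disjoint. So a cut that splits $[m]$ has at least $m-1\ge\lambda$ edges.

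Any other cut separates a nonempty $A\subseteq P$ from the rest. If $A=P$, it has $\lambda$ edges. Otherwise it has at least $s-1$ edges inside $P$, which suffices if $s>\lambda$. If $s=\lambda$, it also contains an edge from $A$ to $W$.

*Redundancy.* Let $\lambda=3F$ and $P=\{y\}$. A pair in $[m]$ has $m-1$ paths of length at most two in $\mathcal G$. Deleting $M$ destroys at most two of them. If it destroys two, both vertices lie in $W$ and gain the common neighbor $y$. Hence $\kappa\ge m-2\ge3F-1$. Finally, $\kappa(v,y)=|\mathcal B_v\cap W|\ge3F-1$ for all $v\in[m]$. ∎

**Proposition 2.** *For $m\ge6F$, there are graphs $\mathcal G\prec\mathcal G'$ on $[m]$ and $[m+1]$ that are $(3F,r')$-redundant for all $1\le r'<3F$.*

*Proof.* Take the pair above with $\lambda=3F$ and $P=\{y\}$. From both graphs, delete all edges inside $W$ that are not in $M$. The same attacks show $\mathcal G\prec\mathcal G'$.

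Pairs inside $[m]\setminus W$ have $\kappa\ge|W|=3F$, and the other pairs in $[m]$ have $\kappa\ge m-|W|\ge3F$. Finally, $\kappa(v,y)$ equals $3F$ for $v\notin W$ and $1$ for $v\in W$. ∎

These constructions give our main result.

**Theorem 3.** *Let Assumption 1 hold.*

1. *Exact learning on the family of all $\lambda$-edge-connected graphs, of unknown size, is possible if and only if $\lambda\ge3F+1$.*
2. *Exact learning on the family of all $(r,r')$-redundant graphs, of unknown size, is possible if and only if $r\ge3F+1$ or $(r,r')=(3F,0)$.*
3. *Let $2F+1\le\lambda\le3F$ and $\lambda<n_-\le n_+\le\infty$, with $n_-$ finite. On the $\lambda$-edge-connected graphs with $n_-\le n\le n_+$,*
$$2(1-\gamma)\,\varepsilon^*=\begin{cases}0,&n_+=n_-,\\ 1/(n_-+1),&0<n_+-n_-<\lambda,\\ 1-n_-/n_+,&n_+-n_-\ge\lambda.\end{cases}$$

*For every $m\ge6F$, the impossibility claims in 1 and 2 hold even if the agents know that $\mathcal V$ is $[m]$ or $[m+1]$.*

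*Proof.* In the positive cases of 1 and 2, all graphs are $(2F+1)$-edge-connected and Lemma 3 excludes confusable pairs. Theorem 2 then gives exact learning.

For the negative cases, apply Theorem 2 to a subfamily of two graphs. Proposition 1, with connectivity $3F$ and $s=1$, covers $\lambda\le3F$ and $r\le3F-1$. Proposition 2 covers $r=3F$ with $r'\ge1$.

For 3, we always have $\rho\le1-n_-/n_+$. When $n_+-n_-\ge\lambda$, Proposition 1 attains this value, in the limit if $n_+=\infty$.

In the middle case, a confusable pair differs by $s<\lambda$ vertices. If $s\ge2$, the minimum degree forces at least $s(\lambda-s+1)\ge2(\lambda-1)\ge4F$ edges to leave them, contradicting Lemma 3. So $s=1$ and $\rho\le1/(n_-+1)$, with equality by Proposition 1. ∎

**Remark 4.** For $n_+=\infty$, the optimal error is $1/(2(1-\gamma))$, which a constant output already achieves. Without an upper bound on the size, communication is thus useless in the worst case at connectivity $3F$, while one more unit gives exact learning.

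## VI. Identifying the Agents in Polynomial Time

The algorithm of Theorem 2 searches over exponentially many sets, and its agents never learn when $N$ is large enough. At connectivity $3F+1$, both drawbacks can be removed. We follow the guess-and-verify strategy used for fault-free counting in [17] and shorten indices by modular hashing [18]. Rejecting fictitious nodes by a connectivity test is in the spirit of [11].

The verification must be sound even when the guess $N$ is far below $n$. For this we use that Lemma 1 bounds only $|W|$. Within a small group sharing a tag, a transmitted 1 is never lost, however large the network is.

**Algorithm 3** (Census$(N,q)$ at agent $i$, with tag $\tau_i$ and address $a_i\in[q]$)

1. Broadcast $(\tau_i,a_i)$. Let $A_i$ be the set of $b\in[q]$ for which $(\tau_i,b)$ was received. Let $d_i$ count the received messages not of this form, capped at $2F+1$.
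2. Form a *record*: the last $N$ binary digits of $i$, the indicator vector of $A_i$, and $2F+1$ *alarm bits*, of which $d_i$ equal 1.
3. For each address $a\in[q]$ and each record position, run Bit$(N)$ with the agents of address $a$ as senders.
4. Build a directed multigraph on $[q]\cup\{*\}$. For the record obtained for $a$, add an arc $b\to a$ for each listed $b$, and an arc $*\to a$ for each alarm bit equal to 1.
5. Call a node *supported* if it is $a_i$ or has $2F+1$ arc-disjoint paths to $a_i$. If $*$ is supported, return $\bot$. Otherwise return the set of indices in the records of supported addresses.

**Lemma 4.** *Let $N\ge3F$, and let every graph be $(3F+1)$-edge-connected. Let $U\ne\emptyset$ be the set of all agents with a given tag. Suppose $|U|\le N$, and its members have distinct addresses and indices of at most $N$ digits. If $U=\mathcal V$, all agents return $\mathcal V$. Otherwise all members of $U$ return $\bot$.*

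*Proof.* Identify members of $U$ with their addresses. For $k\in U$, apply Lemma 1 with $W=U\setminus\{k\}$. Foreign tags are read as $H$, so every 1 in the record of $k$ reaches all of $U$. If $U=\mathcal V$, so does every 0.

Fix $i\in U$. Let $z=*$ if $U\ne\mathcal V$, and let $z$ be any other agent if $U=\mathcal V$. Take a node set $Y$ containing $i$ but not $z$. Then $Y\cap U$ is a nonempty proper subset of $\mathcal V$, so at least $2F+1$ unattacked edges enter it in step 1.

Each such edge yields its own arc entering $Y$, from a member of $U\setminus Y$ or from $*$. The only exception occurs when an alarm count reaches its cap, and that alone yields $2F+1$ arcs. By Menger's theorem, $z$ is supported.

This settles the case $U\ne\mathcal V$. If $U=\mathcal V$, every arc entering $U$ from another node records a distinct altered message of step 1. There are at most $2F$ of these, so no node outside $U$ is supported. ∎

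**Theorem 4.** *Let every graph be $(3F+1)$-edge-connected, and let $L$ be the total number of binary digits in the agents' indices. There is a deterministic algorithm, given no bound on $n$ or $L$, under which all agents output $\mathcal V$ and halt simultaneously despite any $F$-total Byzantine edge attack. It uses $O(L^{11})$ rounds, $O(L)$-bit messages and polynomial local computation.*

*Proof.* For $N=3F,6F,12F,\dots$ and, within each $N$, for $q=1,\dots,2N^2$, agent $i$ performs two steps.

- *Propose.* Run Census$(N,q)$ with a common tag and address $1+(i\bmod q)$, obtaining $S_i$. Replace $S_i$ by $\bot$ unless it is a set of positive integers that contains $i$ and has at most $N$ digits in total.
- *Verify.* Run Census$(N,N)$ with tag $S_i$. The address is the rank of $i$ in $S_i$, or $1$ if $S_i=\bot$. If neither $S_i$ nor the result is $\bot$, output the result and halt.

*Correctness.* The agents with a tag $S\ne\bot$ form a subset of $S$, so they satisfy the hypotheses of Lemma 4 during verification. If one of them halts, then all agents have tag $S$, and all output $\mathcal V$ in the same round.

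*Termination.* Since $3F<n\le L$, some value of $N$ in the sequence satisfies $L\le N<2L$. For this $N$, the product of all positive differences of indices is below $2^{nL}\le2^{N^2}$. On the other hand,
$$\operatorname{lcm}(1,\dots,2N^2)\ge\binom{2N^2}{N^2}\ge2^{N^2},$$
because every prime power dividing the binomial coefficient is at most $2N^2$. So some $q\le2N^2$ divides none of the differences. For this $q$ the addresses are distinct, and by Lemma 4 both steps return $\mathcal V$.

*Cost.* Each call takes $O(N^9)$ rounds, and there are $4N^2$ calls for each $N$. Tags have $O(N)$ bits, and supported nodes are found by maximum-flow computations. ∎

Once $\mathcal V$ is known, the agents learn exactly by running the epochs of Theorem 2 with slots only for $\mathcal V$ and with $S=\mathcal V$.

## VII. Conclusion

We determined how far the $(6F+1,0)$-redundancy condition of [4] can be lowered: to $(5F+1,0)$ for deterministic two-round symmetric filters, and to $(3F,0)$ for arbitrary algorithms that are not given the network size. In terms of edge connectivity, an unknown size raises the threshold from $2F+1$ to $3F+1$, because $F$ attacked edges can imitate $2F$ links to a fictitious agent or hide $F$ links of a real one. The two-round filter is as simple as the original. The algorithms attaining the lower thresholds are far slower, and their optimal round complexity remains open.
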